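# Lower Bounds for the Indefinite Proximal Gradient Method with Arbitrary Diagonal Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods TRDH and iTRDH of Leconte and Orban minimize $f+h$ using a diagonal, possibly indefinite, model Hessian and an infinity-norm trust region. Their iteration complexity is $O(\epsilon^{-2})$. We prove lower bounds that hold for all sequences of diagonals and radii, even those chosen with complete knowledge of the problem, provided that subproblems are solved exactly. For each $\epsilon$, we construct a problem in two variables, with $h$ smooth, convex and separable, on which every monotone run needs $\Omega(\epsilon^{-2})$ iterations. For $h=\lambda\|\cdot\|_1$, we obtain $\Omega(\eta\epsilon^{-2})$ in dimension $O(\epsilon^{-2})$, where $\eta$ is the acceptance threshold and $\lambda$ depends on $\epsilon$ and $\eta$. In exponentially large dimension, we obtain $\Omega(\epsilon^{-2})$ for any $\lambda>0$ and all runs that stay in the initial level set, and we show that such runs obey Nesterov's lower bound on strongly convex $\ell_1$-regularized least-squares problems. In contrast, if $h=0$, the initial level set is bounded and no initial partial derivative vanishes, some monotone run needs only $O(\epsilon^{-1})$ iterations.

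## 1 Introduction

Our subject is the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+h(x), \tag{1}
$$

where $f$ is smooth and $h$ is separable. Leconte and Orban (2023a) propose two trust-region methods for (1), TRDH and iTRDH, whose model Hessian $D_k$ is diagonal and may be indefinite. They establish $O(\epsilon^{-2})$ complexity for bounded $\{D_k\}$, test three diagonal updates, and name the search for other updates as future work.

We ask how much any such update could gain in the worst case. We therefore fix the problem first, and let the diagonals and radii be chosen afterwards, without restriction on sign, size or cost. Let $L$ be a Lipschitz constant of $\nabla f$, let $\Gamma$ bound the initial optimality gap, and set

$$
Q:=L\Gamma/\epsilon^2 .
$$

The choice $D_k=LI$ finds an $\epsilon$-stationary point in $O(Q)$ iterations. The table summarizes our bounds for the best possible choice. Its terms are defined in Section 2.

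| Regularizer | Runs | Dimension | Iterations | Result |
|---|---|---|---|---|
| a smooth convex $h$ | monotone | $2$ | $\Omega(Q)$ | Theorem 1 |
| $\ell_1$, suitable weight | $\eta$-accepted | at most $\eta Q$ | $\Omega(\eta Q)$ | Theorem 2 |
| $\ell_1$, any weight | confined | exponential | $\Omega(Q)$ | Corollary 1 |
| none | monotone | any | $O(\sqrt Q)$ | Theorem 4 |

The last line assumes a bounded level set and nonzero initial partial derivatives. The first line shows that no diagonal update improves on the worst case of the proximal gradient method by more than a constant factor, already in the plane. Corollary 2 gives a lower bound for the basis pursuit denoise problem, which is the first test case of Leconte and Orban.

### Related research

Cartis, Gould and Toint (2010, 2022) construct slow examples for steepest descent and many other methods. Leconte and Orban (2023b) and Diouane, Habiboullah and Orban (2024) give sharp examples for trust-region methods with unbounded model Hessians. In those constructions, the function is fitted to a prescribed rule or sequence of Hessians, so they do not exclude that another sequence is fast on the same function.

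Nesterov (2004) and Carmon, Duchi, Hinder and Sidford (2020) prove lower bounds for classes of first-order methods by using chains whose coordinates become nonzero one at a time. Our instances in Section 4 build on theirs. Their arguments do not apply directly, for two reasons. A negative diagonal entry can move a coordinate out of turn (Example 1), and a rotation hides nothing from a rule that knows $f$. Theorem 1 is not caused by a lack of information at all: for smooth functions in the plane, Hollender and Zampetakis (2023) find an $\epsilon$-stationary point with $O(\epsilon^{-1})$ queries.

Qu et al. (2022) and Kunstner et al. (2023) study the best fixed positive diagonal preconditioner. Li and Yuan (2026) bound the accuracy of diagonals estimated from secant pairs. Yao (2022) observes that unrestricted coordinatewise step sizes can reach a solution in one iteration. Such steps need not minimize a model, and are in general unavailable to TRDH. We know of no earlier lower bound for (1) that covers all indefinite diagonal models.

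### Notation

The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $e_i$ is the $i$th coordinate vector. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. These operations, as well as inequalities, maxima and minima, apply to vectors componentwise. The $i$th component of an iterate $x_k$ is $x_{k,i}$.

## 2 Background

**Assumption 1.** The function $h(x)=\sum_i h_i(x_i)$ is finite and convex, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $F(x_0)-\inf F\le\Gamma$.

**Definition 1.** A *run* is a sequence $x_{k+1}=x_k+s_k$ in which $s_k$ is a global minimizer of

$$
m_k(s):=\nabla f(x_k)^Ts+\tfrac12s^TD_ks+h(x_k+s)-h(x_k)\quad\text{subject to }\|s\|_\infty\le\Delta_k, \tag{2}
$$

for some diagonal $D_k$ and some $\Delta_k>0$. It is

- *confined* if $F(x_k)\le F(x_0)$ for all $k$;
- *monotone* if $F(x_{k+1})\le F(x_k)$ for all $k$;
- *$\eta$-accepted*, for $\eta\in(0,1]$, if $F(x_k)-F(x_{k+1})\ge-\eta\,m_k(s_k)$ for all $k$.

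Each property implies the preceding ones. When $h$ serves as its own model, as in the implementation of Leconte and Orban, the successful iterations of TRDH and iTRDH form an $\eta_1$-accepted run, where $\eta_1$ is their acceptance threshold. We do not count rejected steps.

**Definition 2.** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$. It is *nearly $\epsilon$-stationary* if it lies within distance $\epsilon/L$ of such a point.

We prove lower bounds for the weaker notion, which also covers the stopping test of TRDH when its radius $\Delta$ is capped by some $\Delta_{\max}$. That test, with tolerance $\epsilon'$, implies $\|s\|\le\sqrt2\,\nu\epsilon'$. Here $s$ is a proximal gradient step restricted to the trust region, its step length satisfies $\nu\le\alpha\Delta$, and $\alpha$ is a fixed parameter. If $\sqrt2\,\alpha\epsilon'<1$, the trust region is inactive, so

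$$
\nabla f(x+s)-\nabla f(x)-s/\nu\in\partial F(x+s).
$$

Hence $x$ is nearly $\epsilon$-stationary with $\epsilon=\sqrt2(1+L\alpha\Delta_{\max})\epsilon'$.

For comparison, $D_k=LI$ with an inactive trust region gives a $1$-accepted run. Its steps decrease $F$ by at least $\tfrac12L\|s_k\|^2$, and $\operatorname{dist}(0,\partial F(x_{k+1}))\le2L\|s_k\|$. It therefore reaches an $\epsilon$-stationary point within $8Q+1$ iterations.

For $a,r>0$, replacing $f$ and $h$ by $ar^2f(\cdot/r)$ and $ar^2h(\cdot/r)$ maps runs to runs of the same kind. It changes $(L,\Gamma,\epsilon)$ into $(aL,ar^2\Gamma,ar\epsilon)$ and preserves $Q$. Thus it suffices to prove each lower bound for one pair $(L,\epsilon)$ and all $\Gamma$.

Problem (2) separates into scalar problems. In the next two lemmas, $s$ is a step from $x$ with diagonal entries $d_i$ and radius $\Delta$, and $g=\nabla f(x)$.

**Lemma 1.** *For every $i$,*

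$$
2g_is_i\le h_i(x_i-s_i)-h_i(x_i+s_i).
$$

*Proof.* The scalar step $-s_i$ is feasible and has the same quadratic term as $s_i$. Compare the two model values. ∎

**Lemma 2.** *Let $h=\lambda\|\cdot\|_1$ and $|g_i|<\lambda$. Then $|x_i+s_i|\le|x_i|$, or else $d_i<0$ and $|s_i|=\Delta>|x_i|$.*

*Proof.* The function $t\mapsto g_it+\lambda|x_i+t|$ decreases strictly up to $-x_i$ and increases strictly afterwards. If $d_i\ge0$, then $s_i$ lies between $0$ and $-x_i$. If $d_i<0$, the model is strictly concave on each side of $-x_i$, so $s_i\in\{-x_i,\pm\Delta\}$. When $|s_i|=\Delta\le|x_i|$, Lemma 1 selects the sign that moves $x_i$ towards zero. ∎

The second alternative can defeat a chain.

**Example 1.** For small $\tau>0$, define the symmetric positive definite matrix $H$ by

$$
x^THx=x_1^2+\sum_{i<n}(x_{i+1}-x_i)^2-\tau\|x\|^2 .
$$

Let $f(x)=\tfrac12(x-e)^TH(x-e)-e^Tx$, $h=\|\cdot\|_1$ and $x_0=0$. The solution is $e$. If $i\ge2$ and $x_j=0$ for all $j\ge i-1$, then $\partial_if(x)=\tau-1$. By Lemma 2, every run with nonnegative diagonals has $x_{k,i}=0$ for $i>k$.

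However, $\Delta_0=1$ and $D_0=\operatorname{diag}(1-\tau,-4\tau,\dots,-4\tau)$ give $x_1=e$. The actual decrease is $\tfrac12(1-n\tau)$ and the predicted decrease is $\tfrac12(1-\tau)+(n-1)\tau$. Their ratio tends to one as $\tau\to0$.

## 3 A lower bound in two variables

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $L,\Gamma,\epsilon>0$ with $cQ\ge1$, there is a problem satisfying Assumption 1, with $n=2$ and $h\in C^\infty$, on which no monotone run has a nearly $\epsilon$-stationary iterate $x_k$ with $k\le cQ-1$.*

The objective has a staircase-shaped valley in which the regularizer always prevents one coordinate from jumping forward. That alone is not enough, because a monotone run could climb the sides of the valley as the floor descends, and so make room for longer steps. We prevent this by narrowing the valley once per period.

### 3.1 The construction

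Fix $\theta\in C^\infty(\mathbb R)$ such that

$$
\theta(t+2\pi)=\theta(t)+2,\qquad \theta=0\text{ on }[0,2\pi-1],\qquad \theta'>0\text{ on }(-1,0).
$$

For $x=(v,w)$, put $u=\theta(v)-\theta(w)-1$ and $\sigma=v+w$. For $\delta\in(0,1)$ and $T>0$, define

$$
\begin{aligned}
P(x)&=(2+\sin w)\frac{u^2}{1+u^2}+(|v-w|-2\pi)_+^2,\\
F(x)&=P(x)-\delta\sigma+(\sigma-T)_+^2,\\
h(x)&=\tfrac12\|x\|^2-\sin v-\sin w,\qquad f=F-h .
\end{aligned}
$$

The function $h$ is convex and separable. Because $\theta'$ and $\theta''$ are bounded, $\nabla f$ and $\nabla F$ have a common Lipschitz constant $L_0$ that is independent of $\delta$ and $T$.

Start from $x_0=(0,w_0)$, where $w_0\in(-1,0)$ and $\theta(w_0)=-1$. Then $P(x_0)=0$ and

$$
F(x_0)-\inf F\le\delta(T+2).
$$

Let $\Omega=\{x:P(x)\le57\delta\}$. We say that a coordinate *rests* if its value lies in $(-1,0)+2\pi\mathbb Z$.

**Lemma 3.** *If $\delta$ is small enough, independently of $T$, every $x\in\Omega$ satisfies $|u|\le\frac12$ and $0<v-w<2\pi$, and has a resting coordinate. If in addition $\sigma\le T$, then:*

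1. *$\|\nabla F(x)\|\ge\delta/2$;*
2. *in any step from $x$, a resting coordinate increases by less than $1$, and its image under $\theta$ increases by at most $\frac12$;*
3. *if $P(x)>6\delta$ and $w\in[0,1]+2\pi\mathbb Z$, no step from $x$ increases $w$.*

*Proof.* On $\Omega$ we have $u=O(\sqrt\delta)$, so $|u|\le\frac12$ for small $\delta$. Thus $\theta(v)-\theta(w)\in[\frac12,\frac32]$, which gives $0<v-w<2\pi$. It also shows that $\theta(v)$ or $\theta(w)$ is at distance at least $\frac14$ from $2\mathbb Z$. The corresponding coordinate rests, and by compactness and periodicity, $\theta'\ge c_\theta$ there for a constant $c_\theta>0$.

For $x\in\Omega$ with $\sigma\le T$,

$$
\nabla F(x)=\mu\begin{pmatrix}\theta'(v)\\-\theta'(w)\end{pmatrix}+\frac{u^2\cos w}{1+u^2}\,e_2-\delta e,
\qquad \mu=\frac{2u(2+\sin w)}{(1+u^2)^2}. \tag{3}
$$

Since $|u|\le|\mu|\le6|u|$, we have $\|\nabla F(x)\|=O(\sqrt\delta)$.

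One component of the first term in (3) is nonpositive. If $u^2\le\delta/2$, that component of $\nabla F(x)$ is at most $-\delta/2$. Otherwise,

$$
\|\nabla F(x)\|\ge c_\theta\sqrt{\delta/2}-O(\delta)\ge\delta/2
$$

for small $\delta$. This proves the first claim.

Suppose that coordinate $i$ has value $t$ and increases by $s>0$. Since $\partial_if=\partial_iF-t+\cos t$, Lemma 1 becomes

$$
\Bigl(1-\frac{\sin s}{s}\Bigr)\cos t\le-\partial_iF(x). \tag{4}
$$

If $t\in[-1,1]+2\pi\mathbb Z$, then $\cos t>\frac12$. In that case (4) gives $\partial_iF(x)<0$ and $1-(\sin s)/s=O(\sqrt\delta)$. The function $1-(\sin s)/s$ is bounded away from zero on $[s_0,\infty)$ for every $s_0>0$. Hence $s\to0$ uniformly as $\delta\to0$, and the second claim follows.

In the situation of the third claim, $\theta'(w)=0$. Then (3) gives $\partial_2F(x)\ge P(x)/6-\delta>0$, which excludes an increase of $w$. ∎

### 3.2 Proof of the lower bound

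Fix $\delta<1/57$ as in Lemma 3 and consider a monotone run. Write $x_k=(v_k,w_k)$, $P_k=P(x_k)$ and $\sigma_k=v_k+w_k$. Monotonicity implies

$$
P_k\le P_j+\delta(\sigma_k-\sigma_j)\qquad\text{whenever }j\le k\text{ and }\sigma_j\le T. \tag{5}
$$

**Lemma 4.** *Let $P_k\le41\delta$ and $\sigma_k\le T$. Then $\sigma_{k+1}\le\sigma_k+16$ and $P_{k+1}\le P_k+16\delta$. If, moreover, $P_k>6\delta$ and $w_k<2\pi m+1$ for an integer $m$, then $w_{k+1}<2\pi m+1$.*

*Proof.* One coordinate of $x_k$ rests, so $\min(v_{k+1},w_{k+1})<v_k+1$. Also, $2v_k<\sigma_k+2\pi$ and $|v_{k+1}-w_{k+1}|\le2\pi+\sqrt{P_{k+1}}$. Hence

$$
\sigma_{k+1}\le\sigma_k+15+\sqrt{P_{k+1}} .
$$

By (5), $P_{k+1}\le56\delta+\delta\sqrt{P_{k+1}}$, which forces $P_{k+1}\le1$. The first two inequalities follow. In particular, $x_{k+1}\in\Omega$.

For the last assertion, there are three cases. If $w_k\ge2\pi m$, then $w$ does not increase, by Lemma 3. If $w_k<2\pi m$ and $w_k$ rests, it increases by less than one. In the remaining case, $w_k\le2\pi m-1$ and $v_k$ rests. Using $|u|\le\frac12$ at both iterates, we obtain

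$$
\theta(w_{k+1})\le\theta(v_{k+1})-\tfrac12\le\theta(v_k)\le\theta(w_k)+\tfrac32\le2m-\tfrac12 .
$$

Therefore $w_{k+1}<2\pi m$. ∎

*Proof of Theorem 1.* We show by induction that $P_k\le41\delta$ and $\sigma_k\le16k$ for $k\le T/16$. Both hold for $k=0$. Suppose they hold up to $k$. Lemma 4 gives the bound on $\sigma_{k+1}$ and shows that $x_{k+1}\in\Omega$.

Let $j\le k$ be the last index with $P_j\le6\delta$. Then $P_{j+1}\le22\delta$, which settles the case $j=k$. If $j<k$, choose the integer $m$ with

$$
w_{j+1}<2\pi m+1\le w_{j+1}+2\pi .
$$

Lemma 4, applied at iterations $j+1,\dots,k$, yields $w_{k+1}<w_{j+1}+2\pi$. Since $0<v-w<2\pi$ on $\Omega$, it follows that $\sigma_{k+1}-\sigma_{j+1}<6\pi<19$. Now (5) gives $P_{k+1}\le41\delta$, which completes the induction.

By Lemma 3, $\|\nabla F(x_k)\|\ge\delta/2$ for $k\le T/16$. Take $L=L_0$ and $\epsilon=\delta/5$. Within distance $\epsilon/L$ of these iterates, $\|\nabla F\|\ge3\delta/10>\epsilon$. Finally, set $T=\Gamma/\delta-2$ and $c=\delta/(400L_0)$. Then Assumption 1 holds and $T/16=cQ-\frac18$. ∎

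## 4 The $\ell_1$ regularizer

We now take $h=\lambda\|\cdot\|_1$ and $x_0=0$. Fix two $C^\infty$ functions:

- an odd function $\zeta$ with $0\le\zeta'\le1$, $\zeta(t)=t$ for $|t|\le2$, and $\zeta(t)=3$ for $t\ge4$;
- a nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,\frac12]$ and $\omega=1$ on $[1,\infty)$.

### 4.1 Runs with sufficient decrease

In our first construction, a coordinate can advance out of turn, but only with a large predicted decrease. The acceptance test limits how often that can happen. The use of a smooth switch that depends on many coordinates of a chain follows Arjevani et al. (2023).

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\eta\in(0,1]$ and $L,\Gamma,\epsilon>0$ with $c\eta Q\ge1$, there are $n\le\eta Q$, $\lambda>0$ and $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 such that no $\eta$-accepted run has a nearly $\epsilon$-stationary iterate $x_k$ with $k\le c\eta Q-1$.*

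*Proof.* Let $\varphi(t)=(1-\omega(t/2))^2$. It is nonincreasing, equals $1$ for $t\le1$, and vanishes for $t\ge2$. Put $\beta=\zeta\varphi$, $\sigma_i(x)=\sum_{j<i}\varphi(x_j)$, $\delta=\eta/12$ and $\lambda=2$. Define

$$
f(x)=\sum_{i=1}^n\bigl[(3+\delta)\,\omega(\sigma_i(x))\,\beta(x_i)-\delta\zeta(x_i)-2x_i\bigr].
$$

If $x_i\le1$, then

$$
\partial_if(x)=\bigl((3+\delta)\omega(\sigma_i)-\delta\bigr)\zeta'(x_i)-2\le1 . \tag{6}
$$

*Smoothness.* The set $I=\{i:\sigma_i(x)<1\}$ is an initial segment, so $\sum_{i\in I}\varphi(x_i)<2$. We have $|\beta|\le3\varphi$ and $(\varphi')^2+(\beta')^2\le C\varphi$ for a constant $C$. Hence $\sum_{i\in I}|\beta(x_i)|$, $\sum_{i\in I}\beta'(x_i)^2$, and the norms $\|\nabla\sigma_i\|$ and $\|\nabla^2\sigma_i\|$ for $i\in I$, are all bounded by absolute constants.

The Hessian of $\sum_i\omega(\sigma_i)\beta(x_i)$ equals

$$
\operatorname{diag}\bigl(\omega(\sigma_i)\beta''(x_i)\bigr)+E+E^T+\sum_{i\in I}\beta(x_i)\bigl(\omega''(\sigma_i)\nabla\sigma_i\nabla\sigma_i^T+\omega'(\sigma_i)\nabla^2\sigma_i\bigr),
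$$

where $E=\sum_{i\in I}\omega'(\sigma_i)\beta'(x_i)e_i\nabla\sigma_i^T$ has bounded Frobenius norm. Thus $\nabla f$ has an absolute Lipschitz constant $L_0\ge1$.

*Optimality gap.* The $i$th term of $F$ is at least $-3\delta$ if $x_i\ge0$, and at least $-3|x_i|+4|x_i|\ge0$ otherwise. Since $F(0)=0$, the gap is at most $3n\delta$.

*Stationarity.* If $x_i<0$, then (6) shows that the $i$th component of every element of $\partial F(x)$ is at most $-1$. If $x\ge0$ and $j$ is the first index with $x_j<2$, then $\sigma_j=0$, and the $j$th component is at most

$$
\partial_jf(x)+2=-\delta+(3+\delta)\varphi'(x_j)\sum_{i>j}\omega'(\sigma_i)\beta(x_i)\le-\delta .
$$

Take $L=L_0$ and $\epsilon=\delta/2$. Every $\epsilon$-stationary point then satisfies $x\ge2e$, so every nearly $\epsilon$-stationary point satisfies $x>e$.

*Crossings.* Say that coordinate $i$ *crosses* in a step $s$ from $x$ if $x_i\le1<x_i+s_i$. Call the crossing *early* if $x_j\le1$ for some $j<i$. Each step contains at most one crossing that is not early.

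Consider an early crossing, so that $\omega(\sigma_i)=1$. If $|x_i|\le1$, then $\partial_if(x)=1$, and Lemma 1 gives

$$
s_i\le|x_i-s_i|-(x_i+s_i)\le|x_i|-x_i .
$$

This contradicts $x_i+s_i>1$. Hence $x_i<-1$ and $\Delta\ge s_i>2$.

Let $m$ be the scalar model of coordinate $i$, with $m(0)=0$. If $d_i\le1$, then (6) gives $m(s_i)\le m(1)\le1+\frac12-2=-\frac12$. If $d_i>1$, strong convexity gives $m(s_i)\le-\frac12d_is_i^2<-2$. Thus each early crossing contributes at least $\frac12$ to the predicted decrease, and no coordinate contributes a negative amount.

The predicted decreases of an $\eta$-accepted run sum to at most $3n\delta/\eta=n/4$. There are therefore at most $n/2$ early crossings. Every coordinate must cross before a nearly $\epsilon$-stationary point is reached, which takes at least $n/2$ steps. To conclude, choose

$$
n=\lfloor\Gamma/(3\delta)\rfloor=\lfloor\eta Q/(144L_0)\rfloor,\qquad c=1/(288L_0). \qquad ∎
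$$

### 4.2 Replication across scales

By Lemma 2, all coordinates that use negative curvature to escape from zero move by the same distance $\Delta_k$. We exploit this by replicating a chain at many scales. At all scales but one, the move is either too short to matter or too costly for more than a few copies.

**Definition 3.** A coercive function $\Phi\in C^1(\mathbb R^p)$ is a *strict chain*, with constants $\tau,\Lambda>0$, if for $i=2,\dots,p$,

$$
|z_j|\le\tau\ \text{ for all }j\ge i-1\quad\Longrightarrow\quad0<\partial_i\Phi(z)<\Lambda .
$$

Given finitely many scales $r_a>0$ with $\sum_ar_a^2=1$, split $x$ into blocks $x^a=r_az^a\in\mathbb R^p$, called *copies*, and set

$$
f(x)=\sum_ar_a^2\,\Phi(z^a)-\lambda e^Tx,\qquad\text{so that}\qquad F(x)=\sum_ar_a^2\,\Phi(z^a)+2\lambda e^Tx_- . \tag{7}
$$

Then $\nabla f$ has the same Lipschitz constant as $\nabla\Phi$, and

$$
F(0)-\inf F\le G:=\Phi(0)-\min\Phi .
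$$

The *weight* of a set of copies is the sum of their $r_a^2$.

**Theorem 3.** *Let $\Phi$ be a strict chain, $\lambda>0$, $N\ge1$ an integer and $\delta\in(0,1)$. There are scales such that, for every confined run on (7) from $x_0=0$, a set of copies of weight at least $1-\delta$ satisfies*

$$
|z^a_{k,i}|\le\tau\qquad\text{for all }k\le N\text{ and }i>k. \tag{8}
$$

*Proof.* Choose $R\ge\tau$ such that $\Phi(z)-\min\Phi>2NG/\delta$ whenever $\|z\|_\infty\ge R-\tau$. Let $J=\lceil2N/\delta\rceil$ and $K=\lceil2R/\tau\rceil$. For $j=1,\dots,J$, create a group of $MK^{2j}$ copies with scale $(JM)^{-1/2}K^{-j}$. Take the integer $M$ large enough that $r_a\Lambda\le2\lambda$ for all copies. Each group has weight $1/J$.

At iteration $k<N$, discard copy $a$ if

$$
\tau/2<\Delta_k/r_a<R\qquad\text{or}\qquad\|z^a_{k+1}\|_\infty\ge R-\tau .
$$

By the choice of $K$, the first condition holds for at most one group, whose weight is at most $\delta/(2N)$. Since the run is confined,

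$$
\sum_ar_a^2\bigl(\Phi(z_{k+1}^a)-\min\Phi\bigr)\le G,
$$

so the second condition also affects weight at most $\delta/(2N)$. The copies that are never discarded thus have weight at least $1-\delta$.

For such a copy, we prove (8) by induction on $k$. It holds for $k=0$. Suppose it holds for some $k<N$, and let $i>k+1$. The corresponding partial derivative of $f$ is $r_a\partial_i\Phi(z_k^a)-\lambda\in(-\lambda,\lambda)$. By Lemma 2, either $|z^a_{k+1,i}|\le|z^a_{k,i}|\le\tau$, or

$$
|z^a_{k+1,i}-z^a_{k,i}|=\Delta_k/r_a>|z^a_{k,i}| .
$$

In the latter case, $\Delta_k/r_a\ge R$ would give $|z^a_{k+1,i}|\ge R-\tau$. As the copy is not discarded, we must have $\Delta_k/r_a\le\tau/2$. Hence $|z^a_{k+1,i}|<2\Delta_k/r_a\le\tau$. ∎

The dimension is at most $2pMK^{2J}$, and it grows at least exponentially with $N$.

### 4.3 Nonconvex and least-squares problems

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For all $\lambda,L,\Gamma,\epsilon>0$ with $cQ\ge1$, there are $n$ and $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 such that no confined run has a nearly $\epsilon$-stationary iterate $x_k$ with $k\le cQ-1$. If $\epsilon\le\lambda$, one can take $\log n=O(Q\log Q)$.*

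*Proof.* We use a one-sided variant of the chain of Carmon et al. (2020). With $z_0:=1$, let

$$
\Phi(z)=\sum_{i=1}^p\Bigl[\tfrac12(z_i+1)^2-3\,\omega(z_{i-1})\bigl(3+\zeta(z_i)\bigr)\Bigr].
$$

This is a strict chain with $\tau=\frac12$ and $\Lambda=2$, because $\partial_i\Phi(z)=z_i+1$ under the hypothesis of Definition 3. Its Hessian is tridiagonal with bounded entries, so $\nabla\Phi$ has an absolute Lipschitz constant $L_0$. Moreover, $G\le19p$.

Suppose $|z_p|\le\frac12$, and let $j$ be the first index with $z_j<1$. Then

$$
\partial_j\Phi(z)\le z_j+1-3\zeta'(z_j)<-1,
$$

as one sees by treating $z_j\ge-2$ and $z_j<-2$ separately.

Apply Theorem 3 with $N=p$ and $\delta=\frac12$, and put $V(x)=\|(\nabla f(x)+\lambda e)_-\|$. For $k<p$, each copy that satisfies (8) contributes at least $r_a^2$ to $V(x_k)^2$. Hence $V(x_k)\ge1/\sqrt2$. The function $V$ is $L_0$-Lipschitz and satisfies $V\le\operatorname{dist}(0,\partial F)$. With $L=L_0$ and $\epsilon=\frac13$, none of these iterates is nearly $\epsilon$-stationary.

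Take $p=\lfloor\Gamma/19\rfloor$ and $c=1/(171L_0)$. In the proof of Theorem 3, we then have $J=4p$ and may take $K=O(p)$. If $\epsilon\le\lambda$, we may also take $M=O(1)$. ∎

**Corollary 2.** *Let $\kappa>1$, $\lambda>0$, $N\ge1$ and $\delta\in(0,1)$. In sufficiently large dimension, there are a nonsingular $A$ with $\operatorname{cond}(A^TA)\le\kappa$ and a vector $b$ such that every confined run from $x_0=0$ on $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ satisfies*

$$
\|x_k-x_\star\|\ge(1-\delta)\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k\|x_0-x_\star\|>0\qquad(k\le N),
$$

*where $x_\star$ is the solution.*

*Proof.* We perturb the chain of Nesterov (2004, §2.1.4). Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and define $B\in\mathbb R^{p\times p}$ by $(Bz)_1=z_1$ and $(Bz)_i=z_i-qz_{i-1}$ for $i\ge2$. Its singular values lie in $[1-q,1+q]$, so $\operatorname{cond}(B^TB)\le\kappa$.

For $0<t<q$, let $z^\star_i=t^i$ and $\Phi(z)=\frac12\|B(z-z^\star)\|^2$. Then

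$$
\partial_i\Phi(0)=t^{i-1}(q-t)(1-qt)>0\quad(1<i<p),\qquad\partial_p\Phi(0)=t^{p-1}(q-t)>0 .
$$

Because $B^TB$ is tridiagonal, $\Phi$ is a strict chain for all small $\tau>0$. Choose $p$ large, then $t$ close to $q$, and then $\tau<t^p$ small, so that

$$
\sum_{i=k+1}^p(t^i-\tau)^2\ge(1-\delta)\,q^{2k}\|z^\star\|^2\qquad(k\le N).
$$

Apply Theorem 3. Up to a constant, the function $f$ in (7) equals $\frac12\|Ax-b\|^2$ for some $b$, where $A$ is block diagonal with blocks $B$. Since $z^\star>0$, the solution has blocks $r_az^\star$, and $\|x_\star\|=\|z^\star\|$. Summing over the copies that satisfy (8) gives $\|x_k-x_\star\|^2\ge(1-\delta)^2q^{2k}\|x_\star\|^2$. ∎

## 5 An upper bound without regularizer

When $h=0$, the strategy excluded in Section 3 is available. A run can stay just below its initial objective value and take ever longer steps between opposite sides of the level set.

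**Theorem 4.** *Let Assumption 1 hold with $h=0$. Suppose that $\{x:f(x)\le f(x_0)\}$ is bounded and that no component of $\nabla f(x_0)$ is zero. Then there are positive definite diagonal matrices $D_k$ such that the run $x_{k+1}=x_k-D_k^{-1}\nabla f(x_k)$ decreases $f$ strictly and reaches an $\epsilon$-stationary point within $1+\sqrt{18Q}$ iterations.*

*Proof.* We may assume $\|\nabla f(x_0)\|>\epsilon$ and, after changing the signs of coordinates, $\nabla f(x_0)<0$.

*A reference path.* Set $p_1=x_0-\nabla f(x_0)/L$. Given $p_k$, let $E_k=f(x_0)-f(p_k)$ and $r_k=\sqrt{E_k/(2L)}$. As in Ekeland's variational principle, choose

$$
p_{k+1}\in\operatorname{argmin}\{f(p)+\epsilon\|p-p_k\|:\|p-p_k\|\le r_k\}.
$$

If $\|p_{k+1}-p_k\|<r_k$, then $p_{k+1}$ is $\epsilon$-stationary, and we stop with $N=k+1$. Otherwise, $E_{k+1}\ge E_k+\epsilon r_k$.

Until we stop, the numbers $a_k=LE_k/\epsilon^2$ satisfy $a_1\ge\frac12$ and $a_{k+1}\ge a_k+\sqrt{a_k/2}$. By induction, $a_k\ge(k+1)^2/18$. Since $a_k\le Q$, we obtain $N\le\sqrt{18Q}$.

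Next, let $y$ lie in the box with opposite corners $p_k$ and $p_{k+1}$. If these corners differ, $\nabla f(p_{k+1})$ is a nonnegative multiple of $p_k-p_{k+1}$. In all cases, therefore,

$$
f(y)\le f(p_{k+1})+\nabla f(p_{k+1})^T(p_k-p_{k+1})+\tfrac12Lr_k^2\le f(p_k)+Lr_k^2<f(x_0). \tag{9}
$$

*The run.* Let $y_1=p_1$. For $2\le k\le N$, let $y_k=\max(p_{k-1},p_k)$ if $k$ is odd, and $y_k=\min(p_{k-1},p_k)$ if $k$ is even. By (9), we can choose levels

$$
f(x_0)>c_1>\dots>c_N>\max\{f(y_1),\dots,f(y_N),f(p_N)\}.
$$

Let $x_k$ maximize $\Pi_k(x)=\prod_i|x_i-y_{k,i}|$ over the compact set

$$
\{x:f(x)\le c_k,\ (-1)^{k+1}(x-y_k)\ge0\},
$$

and put $x_{N+1}=p_N$.

Because $f(y_k)<c_k$, the maximum is positive. The sign constraints are thus inactive, and $(-1)^{k+1}\nabla\Pi_k(x_k)>0$. The Fritz John conditions show that $f(x_k)=c_k$ and that $\nabla f(x_k)$ is a nonnegative multiple of $\nabla\Pi_k(x_k)$. If some $\nabla f(x_k)$ vanishes, we end the run at the first such point.

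At any earlier odd index $k$, we have $\nabla f(x_k)>0$ and $x_k>p_k\ge x_{k+1}$. At even $k\ge2$, these inequalities are reversed. Finally, $\nabla f(x_0)<0$ and $x_0<p_1<x_1$. Hence all the numbers

$$
d_{k,i}=\frac{\partial_if(x_k)}{x_{k,i}-x_{k+1,i}}
$$

are positive. They define the required diagonals, and any $\Delta_k\ge\|x_{k+1}-x_k\|_\infty$ is admissible. ∎

## 6 Discussion and future work

The exponent in the complexity bound of Leconte and Orban cannot be improved by any diagonal update or radius rule. For the $\ell_1$ norm in high dimension, this remains true under any nonmonotone acceptance rule that preserves the initial level set. The hard instances depend on the tolerance or on the number of iterations, and they do not exclude gains on particular applications.

The splitting of $F$ matters. The objective of Section 3 is smooth and coercive, and $\nabla F(x_0)=-\delta e$. Theorem 4 therefore applies to it if all of $F$ is treated as the smooth term. The same objective needs $\Omega(Q)$ monotone steps under one splitting and $O(\sqrt Q)$ under another.

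Theorem 4 is only an existence result. Its diagonals come from global optimization problems, and we prove no uniform lower bound on its ratios of actual to predicted decrease. We do not know whether its exponent is optimal, or what the best run achieves for $h=0$ with a fixed acceptance threshold.

Two questions remain for the $\ell_1$ norm. The first is whether Corollaries 1 and 2 hold in polynomial dimension. The second is whether some diagonal sequence always attains the order $\sqrt\kappa\log(1/\epsilon)$ that Corollary 2 leaves open, rather than the order $\kappa\log(1/\epsilon)$ of the proximal gradient method.
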